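# Counting Separable Dichotomies by Exchanging Inequalities for Equations

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper gives a short proof of the function-counting theorem: $N$ vectors in general position in $d$-space have exactly $2\sum_{k<d}\binom{N-1}{k}$ homogeneously linearly separable dichotomies. The proof rests on one observation about intervals. It allows the pair of conditions "$\ge 0$" and "$\le 0$" to be exchanged for the pair "$=0$" and "no condition" without changing the number of solvable systems. Once the exchange has been made at $N-1$ of the vectors, what remains to be counted is the subsets of size less than $d$. No recurrence is solved, and the dimension never changes. Cover's extension to constrained nonlinear surfaces and the separating capacity $2d$ follow under his general-position hypotheses.

## I. Definitions and Earlier Proofs

Let $x_1,\dots,x_N$ be vectors in Euclidean space $E^d$, with $N,d\ge1$. A *dichotomy* is a choice of signs $s_1,\dots,s_N\in\{+1,-1\}$. It is *homogeneously linearly separable*, or briefly *separable*, if some weight vector $w$ satisfies

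$$s_i\,(w\cdot x_i)>0,\qquad i=1,\dots,N. \tag{1}$$

The vectors are in *general position* if any $d$ or fewer of them are linearly independent. The central result of Cover's paper [1] is the following.

*Theorem 1 (Function-Counting Theorem):* The number of separable dichotomies of $N$ vectors in general position in $E^d$ is

$$C(N,d)=2\sum_{k=0}^{d-1}\binom{N-1}{k}. \tag{2}$$

The theorem goes back to Schläfli [2]. His induction is used by Winder [3], Wendel [4], and Cover, and it remains the standard short proof [5]. One shows that the dichotomies which extend in both ways to a new vector are the separable dichotomies of a projected configuration in $E^{d-1}$. One checks that this configuration is again in general position, obtains a recurrence in $N$ and $d$, and solves it from its boundary values.

Several other proofs are known, some of them stated for the equivalent count of cells in an affine arrangement.

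- The lowest-vertex argument [6] chooses a generic direction and treats the cells with no lowest vertex by induction on the dimension.
- Zaslavsky's theorem [7] gives the count through the Möbius function.
- The nearest-point method [8], [9] uses a generic base point and projections onto the cells.
- Kabluchko and Tarasov [10] deform the configuration and show that the count survives each wall crossing.
- Gärtner and Welzl [11] relate arrangements to shattered sets. Moran [12, Sec. 8.4] derives the cell count by identifying the shattered and strongly shattered sets and applying the sandwich theorem.

The last approach is the closest to the present one, together with Lawrence's study of the closed orthants met by a convex set [13], continued in [14].

The ingredients used below have precedents. The observation about intervals is the additivity of the Euler characteristic on a line [15], and it expresses the same geometry as the splitting step in Schläfli's induction. Replacing one coordinate at a time is the shifting method of Alon [16] and Frankl [17]. The analogous passage between orientations and subgraphs of a graph appears in McDiarmid [18], Kozma and Moran [19], and Bernardi and Fang [20]. Lemma 1 can also be obtained from the Euler characteristic, and its statement is not claimed as new. The contribution here is the direct derivation of Theorem 1 in Section II, for which I know no earlier source. That section uses none of the cited results.

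## II. Proof by Exchange

*Lemma 1:* Let $K\subseteq E^d$ be convex, and let $x_1,\dots,x_n$ be arbitrary vectors. The number of sign choices $s_1,\dots,s_n$ for which the system

$$s_i\,(w\cdot x_i)\ge0,\qquad i=1,\dots,n, \tag{3}$$

has a solution $w\in K$ equals the number of subsets $I\subseteq\{1,\dots,n\}$ for which the system

$$w\cdot x_i=0,\qquad i\in I, \tag{4}$$

has a solution $w\in K$.

*Proof:* An interval $J\subseteq\mathbb R$ meets as many members of the pair

$$P=\{\,[0,\infty),\ (-\infty,0]\,\}\qquad\text{as of the pair}\qquad Q=\{\,\{0\},\ \mathbb R\,\}.$$

Indeed, both numbers are $0$ if $J$ is empty, $2$ if $J$ contains $0$, and $1$ otherwise.

Let $a_j$ be the number of choices of $A_1,\dots,A_j\in Q$ and $A_{j+1},\dots,A_n\in P$ for which some $w\in K$ has $w\cdot x_i\in A_i$ for all $i$. We must show that $a_0=a_n$. Fix $j\in\{1,\dots,n\}$ and every $A_i$ with $i\ne j$. The vectors $w\in K$ obeying these $n-1$ conditions form a convex set, so their values $w\cdot x_j$ form an interval. Hence the system is solvable for as many $A_j\in P$ as $A_j\in Q$. Summing over the other $A_i$ gives $a_{j-1}=a_j$. ∎

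*Proof of Theorem 1:* Apply Lemma 1 with $n=N-1$ and $K=\{w: w\cdot x_N>0\}$.

System (4) is solvable in $K$ exactly when $|I|<d$. For if $|I|<d$, then $x_N$ and the $x_i$ with $i\in I$ are independent, so (4) can be solved together with $w\cdot x_N=1$. If $|I|\ge d$, then (4) forces $w=0$, which is not in $K$.

System (3) is solvable in $K$ exactly when $(s_1,\dots,s_{N-1},+1)$ is separable. A separating vector is certainly a solution. Conversely, a solution $w\in K$ is nonzero, so fewer than $d$ of the $x_i$ are orthogonal to it. These are independent, so some $v$ has $v\cdot x_i=s_i$ for each of them. Then $w+\epsilon v$ satisfies (1) for small $\epsilon>0$.

Thus $\sum_{k<d}\binom{N-1}{k}$ separable dichotomies have $s_N=+1$. Replacing $w$ by $-w$ shows that equally many have $s_N=-1$. ∎

*Remarks:* The exchange can be carried out as a bijection. Write $*$ for "no condition." At place $j$, if both inequalities give solvable systems, replace $\ge$ by $=$ and $\le$ by $*$. If only one does, replace it by $*$. After $N-1$ steps, the separable dichotomies with $s_N=+1$ have been matched with the subsets of $\{1,\dots,N-1\}$ of size less than $d$.

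Table I shows this for $x_1=(1,0)$, $x_2=(1,-1)$, $x_3=(0,1)$. Up to a positive factor, a vector of $K$ is $w=(t,1)$, so the two conditions apply to $t$ and $t-1$.

TABLE I. THE EXCHANGE FOR $N=3$, $d=2$

| Solvable system | After place 1 | After place 2 | Subset $I$ |
|---|---|---|---|
| $(\le,\le)$ | $(*,\le)$ | $(*,*)$ | $\varnothing$ |
| $(\ge,\le)$ | $(=,\le)$ | $(=,*)$ | $\{1\}$ |
| $(\ge,\ge)$ | $(*,\ge)$ | $(*,=)$ | $\{2\}$ |

## III. Constrained Nonlinear Surfaces

Let $\phi$ map an arbitrary set of patterns into $E^d$. A dichotomy of patterns $x_1,\dots,x_N$ is *separated by the $\phi$-surface* $\{x:w\cdot\phi(x)=0\}$ if $s_i\,(w\cdot\phi(x_i))>0$ for all $i$. Cover's general form of the theorem [1, Theorem 3] also requires the surface to pass through prescribed points.

*Theorem 2:* Let $\phi(y_1),\dots,\phi(y_k)$ be linearly independent, where $0\le k\le d$, and let $L$ be the orthogonal complement of their span. Suppose that the orthogonal projections of $\phi(x_1),\dots,\phi(x_N)$ onto $L$ are in general position in $L$. Then exactly $C(N,d-k)$ dichotomies of $x_1,\dots,x_N$ are separated by $\phi$-surfaces containing $y_1,\dots,y_k$. Here $C(N,0)=0$.

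*Proof:* The surface contains every $y_j$ precisely when $w\in L$. For such $w$, projecting $\phi(x_i)$ onto $L$ does not change $w\cdot\phi(x_i)$. If $k<d$, apply Theorem 1 in the $(d-k)$-dimensional space $L$. If $k=d$, then $w=0$, which separates nothing. ∎

*Remarks:* The two geometric forms in [1, Theorems 2 and 2′] are restatements of Theorem 1. For $x_1,\dots,x_N$ in general position in $E^d$, the nonempty solution sets of (1) are the regions cut out by the hyperplanes $w\cdot x_i=0$. They also correspond to the open orthants of $E^N$ met by the subspace $\{(w\cdot x_1,\dots,w\cdot x_N):w\in E^d\}$. Both counts are therefore $C(N,d)$.

## IV. Random Dichotomies and Capacity

Let $x_1,x_2,\dots$ be in general position in $E^d$, and give them independent fair signs. Let $M$ be the largest $N$ for which the first $N$ signed vectors are separable. By Theorem 1,

$$\Pr\{M\ge N\}=2^{-(N-1)}\sum_{k=0}^{d-1}\binom{N-1}{k}. \tag{5}$$

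The right side is the probability of fewer than $d$ heads in $N-1$ tosses of a fair coin. As Cover observed, $M$ is therefore distributed as the waiting time for the $d$th head. This gives $E(M)=2d$ and $\Pr\{M\ge 2d\}=\tfrac12$, which is his separating capacity.

The proof in Section II shows where the coins come from. After the exchange, each of $N-1$ vectors either imposes an equation or imposes nothing, and the system is solvable exactly when fewer than $d$ equations are imposed.

## V. Conclusions

The function-counting theorem has been proved for all $N,d\ge1$ from two elementary facts: a linear functional maps a convex set onto an interval, and it can be assigned arbitrary values on independent vectors.

The proof shares with Schläfli's one use of convexity and one small perturbation. It dispenses with the projected configuration, the check that general position is inherited, the two-parameter recurrence, its boundary values, and its solution. The only iteration left is the chain $a_0=a_1=\dots=a_n$, which holds for arbitrary vectors. The proof also needs no generic direction or base point, no Möbius function, no deformation of the configuration, and no theorem on shattering. Formula (2) appears directly as a count: the factor $2$ is the sign of $x_N$, and $\binom{N-1}{k}$ is the number of ways to impose $k$ equations on the other vectors.

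## References

[1] Cover, T. M., Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, *IEEE Trans. on Electronic Computers*, vol EC-14, 1965, pp 326–334.

[2] Schläfli, L., *Gesammelte Mathematische Abhandlungen I*. Basel: Birkhäuser, 1950, pp 209–212.

[3] Winder, R. O., Single stage threshold logic, *Switching Circuit Theory and Logical Design*, AIEE Special Publication S-134, 1961, pp 321–332.

[4] Wendel, J. G., A problem in geometric probability, *Mathematica Scandinavica*, vol 11, 1962, pp 109–111.

[5] Schneider, R., and W. Weil, *Stochastic and Integral Geometry*. Berlin: Springer, 2008, Sec. 8.2.

[6] Matoušek, J., *Lectures on Discrete Geometry*. New York: Springer, 2002, Sec. 6.1.

[7] Zaslavsky, T., Facing up to arrangements: face-count formulas for partitions of space by hyperplanes, *Memoirs Amer. Math. Soc.*, no 154, 1975.

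[8] Lofano, D., and G. Paolini, Euclidean matchings and minimality of hyperplane arrangements, *Discrete Mathematics*, vol 344, 2021.

[9] Kabluchko, Z., An identity for the coefficients of characteristic polynomials of hyperplane arrangements, arXiv:2008.06719.

[10] Kabluchko, Z., and A. Tarasov, Absorption probabilities for random convex hulls: distribution-freeness via the wall-crossing method, arXiv:2608.16752.

[11] Gärtner, B., and E. Welzl, Vapnik–Chervonenkis dimension and (pseudo-)hyperplane arrangements, *Discrete and Computational Geometry*, vol 12, 1994, pp 399–432.

[12] Moran, S., Shattering-extremal systems, Master's thesis, Saarland University, 2012, arXiv:1211.2980.

[13] Lawrence, J., Lopsided sets and orthant-intersection by convex sets, *Pacific J. Mathematics*, vol 104, 1983, pp 155–173.

[14] Bandelt, H.-J., V. Chepoi, A. Dress, and J. Koolen, Geometry of ample/lopsided sets, arXiv:2603.27835.

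[15] Klain, D. A., and G.-C. Rota, *Introduction to Geometric Probability*. Cambridge University Press, 1997.

[16] Alon, N., On the density of sets of vectors, *Discrete Mathematics*, vol 46, 1983, pp 199–202.

[17] Frankl, P., On the trace of finite sets, *J. Combinatorial Theory, Series A*, vol 34, 1983, pp 41–45.

[18] McDiarmid, C., General percolation and random graphs, *Advances in Applied Probability*, vol 13, 1981, pp 40–60.

[19] Kozma, L., and S. Moran, Shattering, graph orientations, and connectivity, arXiv:1211.1319.

[20] Bernardi, O., and J. J. Fang, Subgraphs versus orientations: infinite families of equidistributions, arXiv:2605.16028.
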